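\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cS{\mathcal{S}}
\def\cK{\mathcal{K}}
\def\cF{\mathcal{F}}
\def\eps{\varepsilon}

\begin{document}

\title{A Finite-Horizon Folk Theorem for Investment and Consumption\\ with Regime-Switching Discount Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study the finite-horizon Merton problem of Pirvu and Zhang, in which a CRRA investor discounts the whole future at a rate set by the current state of a Markov chain. We ask which behaviours are subgame perfect when each spell of the chain belongs to a separate self, who remembers past actions and uses bounded controls. The Markov strategy is the only subgame perfect outcome from every initial regime if and only if the discount rate is constant on each communicating class. Suppose next that the rates are distinct and all transitions are possible, and let $\kappa\ge1$ be the speed of the chain. Then every control in a given compact set that stays within a small multiple of $\kappa(T-t)^2$ of the Markov strategy is a subgame perfect outcome. Near the horizon $T$, all subgame perfect outcomes obey a bound of this order in mean square. It follows that the naive strategy is a subgame perfect outcome when switching is fast. The cost of lacking commitment has exact order $\kappa^{-3}$ at best, against order one under the Markov strategy. As $T\to0$, the equilibrium payoffs asymptotically fill an interval whose length has order $T^5$, and we compute the constant.

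\section{Introduction}

The problem of Merton \cite{Mer} can be solved by dynamic programming because the investor discounts at a constant rate. This is still true when the market coefficients follow a Markov chain; see \cite{Cad}. Pirvu and Zhang \cite{PZ} let the chain drive the discount rate too. Their investor changes her mind at each switch of regime. In the tradition of Strotz \cite{Str}, and using the method of \cite{EP}, they look for a subgame perfect strategy. For CRRA utility they find one that depends on time, wealth and regime. We call it the Markov strategy. They contrast it with the pre-commitment strategies and with the naive strategy. Equilibrium feedbacks for more general switching systems are constructed in \cite{MY}.

In this paper we ask what else is subgame perfect if the investor remembers what she did. Discrete time suggests that the answer is nothing. With a finite horizon, backward induction from the last self gives a unique equilibrium of the CRRA savings game \cite{Lai}. The indeterminacy in \cite{KS} and the self-enforcing personal rules in \cite{BRY} are obtained with an infinite horizon. In continuous time, \cite{HL} and \cite{CW} study Markov equilibria among selves who are replaced at Poisson times. Hern\'andez and Possama\"i \cite{HP} allow dependence on the path of the state, and prove uniqueness for their notion of equilibrium when the volatility is not controlled. Zhang \cite{Zh} gives an example where the equilibrium is dominated by a control that is not itself an equilibrium.

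In the model of \cite{PZ} the number of selves is finite, but a self who may still be replaced cannot know that she is the last. The closest earlier work is therefore that of Kamada and Kandori \cite{KK} on revision games. Their players revise actions at Poisson times before a deadline, when a fixed game is played. They obtain cooperation by trigger strategies, because a small departure from a best reply has a second order cost and a first order effect on the opponent. See \cite{BD} for a related mechanism and \cite{CKLS} for asynchronous revisions. We borrow this idea. We also borrow player-specific punishments from \cite{FM} and stick-and-carrot punishments from \cite{Ab}. Our game has a controlled random state, the players move in turn, and their disagreement vanishes at the deadline. Our aim is to bound the set of all its equilibrium outcomes from both sides.

The contributions are as follows. Throughout, utility is CRRA, controls are bounded, and $\kappa\geq1$ multiplies the generator of the chain. Theorem \ref{unique} shows that the outcome is unique from every initial regime exactly when the discount rate is constant on each communicating class. The remaining results concern chains with distinct discount rates and positive transition rates, such as the two-regime examples of \cite{PZ}. Theorem \ref{folk} is the central one. Every control in a given compact set that lies within $c\kappa(T-t)^2$ of the Markov strategy is an equilibrium outcome, and this order is sharp. No individual rationality condition is needed. In particular, any bounded control can be sustained until a final period of length of order $\kappa^{-1/2}$. Theorem \ref{three} shows that the naive strategy is an exact equilibrium outcome under fast switching. It also shows that the least equilibrium loss relative to pre-commitment has order $\kappa^{-3}$, whereas the loss under the Markov strategy does not tend to zero. Theorem \ref{short} finds the limit of the rescaled set of equilibrium payoffs as $T\to0$.

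The width $\kappa(T-t)^2$ has a simple reason. Let $\tau$ be the time left. A change $z$ in the consumption rate costs the acting self about $z^2$ per unit of time, and she stays for a time $1/\kappa$. The same change, made by selves with another discount rate, is worth about $\tau z$ to her per unit of time, over a time $\tau$. The two amounts balance at $z\approx\kappa\tau^2$.

Section 2 sets up the model. Section 3 proves the uniqueness criterion and the folk theorem. Section 4 treats the pre-commitment and naive strategies, and Section 5 treats short horizons. The proof of one lemma is deferred to the appendix.

\section{The Model}

\subsection{The financial market}

Let $W$ be a Brownian motion and $J$ an independent Markov chain on a set $\cS$ of $N\ge2$ regimes. The generator of $J$ is $\kappa\Lambda$, where $\Lambda=[\lambda_{ij}]$ is fixed and $\kappa\geq1$. Put $\lambda_i=-\lambda_{ii}$ and $P(t)=e^{t\Lambda}$. The filtration $\{\cF_t\}$ is the usual augmentation of the one generated by $(W,J)$. For a stopping time $\theta$ we write $\E_\theta=\E[\,\cdot\,|\cF_\theta]$.

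There is a bank account with rate $r(t,J(t))$ and a stock with excess return $\mu(t,J(t))$ and volatility $\sigma(t,J(t))>0$. The three functions are continuous on a fixed interval $[0,\bar T]$, and the horizon is $T\in(0,\bar T]$. We write deterministic quantities as functions of the time left, $\tau=T-t$, and often omit this argument. A dot means $d/d\tau$.

\subsection{Controls and wealth processes}

An \emph{action} is a pair $b=(p,C)\in\R\times(0,\infty)$. Here $p$ is the proportion of wealth in the stock and $C$ is the ratio of consumption to wealth. A \emph{control} is a progressively measurable process $u=(p,C)$ with values in a compact set of actions, which may depend on $u$. Its wealth process solves
\[
dX=X\big[(r+\mu p-C)\,dt+\sigma p\,dW\big],\qquad X(0)=x>0 .
\]
The variables $\sup_tX(t)$ and $\sup_t 1/X(t)$ have moments of all orders, so the stochastic integrals below are martingales.

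\subsection{The risk criterion}

Fix $\gamma<1$. Let $U(x)=x^\gamma/\gamma$ if $\gamma\ne0$, and $U(x)=\log x$ if $\gamma=0$. Regime $k$ carries a discount rate $\rho_k>0$. An investor who uses this rate is said to be of type $k$. She values a control at time $t$ by
\[
\Theta_k(t;u)=\E_t\Big[\int_t^Te^{-\rho_k(s-t)}U(C(s)X(s))\,ds+e^{-\rho_k(T-t)}U(X(T))\Big].
\]
As in \cite{PZ}, the type of the investor at time $t$ is $J(t)$.

Let $\bar p_i=\mu/((1-\gamma)\sigma^2)$ be the Merton proportion in regime $i$. The risk-adjusted growth rate of wealth under the action $b=(p,C)$ is
\[
A_i(b)=r+\mu p-\tfrac{1-\gamma}2\sigma^2p^2-C=\bar r_i-q_i(p)-C,
\]
where $q_i(p)=\frac{1-\gamma}2\sigma^2(p-\bar p_i)^2$ and $\bar r_i=r+\mu\bar p_i/2$.

The letter $K$ denotes a positive constant that may change from line to line. It may depend on $r,\mu,\sigma,\gamma,\rho,\Lambda,\bar T$, and on a compact set of actions when one has been specified. Unless we say otherwise, it does not depend on $\kappa$, $T$, $\tau$ or the equilibrium under study. The same applies to the constants in $O(\cdot)$ and $\asymp$.

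\section{The Main Results}

\subsection{The subgame perfect strategies}

Let $\theta_0=0$, and let $\theta_n$ be the minimum of $T$ and the $n$th jump time of $J$. During the \emph{spell} $[\theta_n,\theta_{n+1})$ the investor's preferences are time consistent. We therefore give this spell to one player, self $n$, who observes $(W,J)$ and the actions of her predecessors.

A \emph{profile} is a map $F(t,\omega,h)$, with $h\in L^1([0,T];\R^2)$, that takes values in a compact set of actions. It must be measurable for the product of the progressive and Borel $\sigma$-fields. Given a control $u$, let $F^nu$ be the control $u'$ that equals $u$ before $\theta_n$ and satisfies, for all $m\ge n$,
\begin{equation}\label{follow}
u'(t)=F\big(t,\omega,u'1_{[0,\theta_m)}\big),\qquad \theta_m\le t<\theta_{m+1}.
\end{equation}
This defines $u'$ one spell at a time. The \emph{outcome} of $F$ is $F^0u$, which does not depend on $u$.

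\begin{definition}\label{spe}
A profile $F$ is subgame perfect if, for every control $u$ and every $n\ge0$,
\[
\Theta_{J(\theta_n)}(\theta_n;F^nu)\ \ge\ \Theta_{J(\theta_n)}(\theta_n;F^{n+1}u)\qquad\text{a.s.}
\]
\end{definition}

The part of $u$ before $\theta_n$ is an arbitrary history, and its part on spell $n$ is an arbitrary deviation. Definition 3.1 of \cite{PZ} considers feedback maps and tests them, to first order, against deviations of vanishing length. Definition \ref{spe} allows memory and requires exact optimality over the whole spell.

\subsection{The value functions}

We use the following form of the Feynman--Kac formula several times. Suppose that $e(0)=0$ and $\dot e_i=\beta_ie_i+\kappa\sum_j\lambda_{ij}e_j+\phi_i$, with $|\beta_i|\le K$. Then
\begin{equation}\label{kernel}
e_i(\tau)=\int_0^\tau\sum_jQ_{ij}(\tau,s)\phi_j(s)\,ds,\qquad Q_{ij}(\tau,s)\asymp P_{ij}(\kappa(\tau-s)).
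\end{equation}

A \emph{plan} is a family $a_i(\tau)=(p_i(\tau),C_i(\tau))$, $i\in\cS$, of Borel functions with values in a compact set of actions. It defines the control $a_{J(t)}(T-t)$. Let $v_k^a(t,x,i)$ be its value to type $k$ at time $t$, wealth $x$ and regime $i$. Let $g^a$ solve the linear system
\begin{equation}\label{g}
\dot g^a_{ki}=(\gamma A_i(a_i)-\rho_k)g^a_{ki}+\kappa\sum_j\lambda_{ij}g^a_{kj}+C_i^\gamma,\qquad g^a_{ki}(0)=1 .
\end{equation}
For an action $b=(p,C)$ put
\[
f^a_{ki}(b)=U(C)-U(C_i)+g^a_{ki}\,\big(A_i(b)-A_i(a_i)\big).
\]

\begin{lemma}\label{plans}
We have $v^a_k(t,x,i)=g^a_{ki}(\tau)U(x)+l_{ki}(\tau)$, where $l=0$ if $\gamma\neq0$. For every control $u$ and stopping time $\theta\le T$,
\begin{equation}\label{compare}
\Theta_k(\theta;u)-v_k^a(\theta,X(\theta),J(\theta))=\E_\theta\int_\theta^Te^{-\rho_k(s-\theta)}X(s)^\gamma f^a_{kJ(s)}(u(s))\,ds .
\end{equation}
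For plans $a,a'$ with values in a given compact set,
\begin{equation}\label{lip}
g^a_{ki}\asymp1,\qquad g^a_{ki}=1+O(\tau),\qquad |g^a_{ki}-g^{a'}_{ki}|\le K\int_0^\tau\max_j|a_j-a'_j|\,ds,
\end{equation}
\begin{equation}\label{gap}
g^a_{ki}-g^a_{ii}=(\rho_i-\rho_k)\,\tau H_{ki},\qquad\text{where } H_{ki}\asymp1\text{ and }H_{ki}=1+O(\tau).
\end{equation}
\end{lemma}

\begin{proof}
If $\gamma=0$, let $l$ solve $\dot l_{ki}=-\rho_kl_{ki}+\kappa\sum_j\lambda_{ij}l_{kj}+\log C_i+g^a_{ki}A_i(a_i)$ with $l(0)=0$. Put $v=g^a_{ki}U(x)+l_{ki}$. By It\^o's formula, the process
\[
e^{-\rho_ks}v(s,X(s),J(s))+\int_0^se^{-\rho_kt}U(C(t)X(t))\,dt
\]
has drift $e^{-\rho_ks}X^\gamma f^a_{kJ}(u)$. The drift vanishes when $u$ follows $a$. Hence $v=v_k^a$, and \eqref{compare} holds.

Let $Z(s)=\exp(\gamma\int_t^sA_J(a_J))$, so that $Z(s)=e^{O(s-t)}$. Then
\[
g^a_{ki}(\tau)=\E\Big[e^{-\rho_k\tau}Z(T)+\int_t^Te^{-\rho_k(s-t)}Z(s)C_{J(s)}^\gamma\,ds\ \Big|\ J(t)=i\Big].
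\]
This gives the first two claims in \eqref{lip}. The mean value theorem in the discount rate gives \eqref{gap}. For the last claim in \eqref{lip}, subtract the two systems \eqref{g} and use \eqref{kernel}.
\end{proof}

\begin{lemma}\label{markov}
There is a unique plan $\bar a=(\bar p,\bar C)$ such that $U'(\bar C_i)=\bar g_{ii}$, where $\bar g=g^{\bar a}$. Its values lie in a compact set that does not depend on $\kappa$ or $T$. Put $\ell_i(b)=-f^{\bar a}_{ii}(b)$ and $y_i(b)=A_i(b)-A_i(\bar a_i)$. Then, for every action $b$,
\begin{equation}\label{flow}
f^{\bar a}_{ki}(b)=-\ell_i(b)+(\bar g_{ki}-\bar g_{ii})\,y_i(b),
\end{equation}
\begin{equation}\label{loss}
1\wedge|b-\bar a_i|^2\le K\ell_i(b),\qquad |y_i(b)|\le(1+K\tau)\sqrt{\frac{2\ell_i(b)}{1-\gamma}}+K\ell_i(b).
\end{equation}
In particular $|A_i(b)|\le K(1+\ell_i(b))$. On a compact set of actions, $\ell_i(b)\le K|b-\bar a_i|^2$.
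\end{lemma}

The proof is in the appendix. We call $\bar u(t)=\bar a_{J(t)}(T-t)$ the \emph{Markov strategy}.

\begin{remark}
With two regimes $i\ne j$ and $\gamma\neq0$, the functions $\bar g_{ii}U(x)$ and $\bar g_{ji}U(x)$ solve the PDE system in Lemma 3.3 of \cite{PZ}. Thus $\bar u$ is the strategy characterized there. The second CRRA equation in Section 4 of the arXiv version has a slip. In our notation its nonlinear term is printed as $(1-\gamma)\bar C_i\bar g_{ji}$, while the PDE gives $\bar C_i(\bar g_{ii}-\gamma\bar g_{ji})$.
\end{remark}

\subsection{A sufficient condition}

A \emph{rule} has a finite set of states. Each state $z$ has a regime $i(z)$ and a Borel path $a_z(\tau)$ in a compact set of actions. For each $j\ne i(z)$ it also has two successor states $z_j^+$ and $z_j^-$, both with regime $j$. A self in state $z$ \emph{obeys} if she plays $a_z(T-t)$ at almost every time of her spell. When the chain jumps to $j$, the new state is $z_j^+$ if she obeyed and $z_j^-$ otherwise. A rule and an initial state define a profile.

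Fix a reference plan $a$. With $i=i(z)$, let
\begin{equation}\label{d}
\dot d_{kz}=(\gamma A_i(a_z)-\rho_k)d_{kz}+\kappa\sum_{j\ne i}\lambda_{ij}(d_{kz_j^+}-d_{kz})+f^a_{ki}(a_z),\qquad d_{kz}(0)=0 .
\end{equation}
By \eqref{compare} and It\^o's formula, obedient play from state $z$ is worth $v_k^a+x^\gamma d_{kz}$ to type $k$.

\begin{lemma}\label{verify}
Suppose that for each state $z$, with $i=i(z)$, there is a Lipschitz function $w\le d_{iz}$ such that $w(0)=0$ and, for almost every $\tau$ and every action $b$,
\begin{equation}\label{super}
\dot w\ge(\gamma A_i(b)-\rho_i)w+\kappa\sum_{j\ne i}\lambda_{ij}(d_{iz_j^-}-w)+f^a_{ii}(b).
\end{equation}
Then the rule is subgame perfect from every initial state.
\end{lemma}

\begin{proof}
Let self $n$ be in state $z$ and play $u$, and let her successors obey. Put
\[
\theta=\theta_{n+1}\wedge\inf\Big\{t\ge\theta_n:\int_{\theta_n}^t|u(s)-a_z(T-s)|\,ds>0\Big\}.
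\]
On $\{\theta=\theta_{n+1}\}$ the play is the obedient one. On $\{\theta<\theta_{n+1}\}$ the next state, if there is one, is some $z_j^-$. Apply It\^o's formula on $[\theta,\theta_{n+1}]$ to $e^{-\rho_is}X^\gamma w$, replacing $w$ by $d_{iz_j^-}$ at the jump. By \eqref{super} and \eqref{compare}, her payoff at time $\theta$ is at most $v_i^a+X(\theta)^\gamma w$. Obedience gives her $v_i^a+X(\theta)^\gamma d_{iz}$, which is no smaller. The two plays agree before $\theta$, so the same comparison holds at $\theta_n$.
\end{proof}

Take one state per regime, $a_z=\bar a_{i(z)}$, $a=\bar a$ and $w=0$. The lemma shows that $\bar u$ is a subgame perfect outcome.

\subsection{A necessary condition}

Let $F$ be any subgame perfect profile. A \emph{position} is a pair $(u,\theta)$ of a control and a stopping time $\theta\le T$ such that $u$ satisfies \eqref{follow} on every spell that ends after $\theta$. At a position we write $\tau=T-\theta$ and $\ell(s)=\ell_{J(s)}(u(s))$, and we define
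\begin{align*}
D_k(\theta)&=X(\theta)^{-\gamma}\big[\Theta_k(\theta;u)-v_k^{\bar a}(\theta,X(\theta),J(\theta))\big],& Y(\theta)&=D_{J(\theta)}(\theta),\\
R(s)&=\Big(\frac{X(s)}{X(\theta)}\Big)^\gamma\exp\Big(-\int_\theta^s\rho_{J(t)}\,dt\Big),& L(\theta)&=\E_\theta\int_\theta^TR(s)\ell(s)\,ds .
\end{align*}
Let $\bar R$ be the weight $R$ obtained when $\bar u$ is played after $\theta$.

The variables $D_k$ and $L$ are bounded over all positions, by a constant that depends on $F$. So there are smallest nonnegative, nondecreasing, right-continuous functions $\Phi_j$ and $\Gamma_{kj}$ such that, at every position,
\[
L\le\Phi_j(\tau)\quad\text{and}\quad|D_k-D_j|\le\Gamma_{kj}(\tau)\qquad\text{a.s. on }\{J(\theta)=j\}.
\]
Put $\Psi_i=\kappa\sum_{j\ne i}\lambda_{ij}\Gamma_{ij}$.

\begin{lemma}\label{nec}
At every position,
\begin{equation}\label{two}
Y+L\le\E_\theta\int_\theta^TR(s)\Psi_{J(s)}(T-s)\,ds,\qquad -Y\le\E_\theta\int_\theta^T\bar R(s)\Psi_{J(s)}(T-s)\,ds,
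\end{equation}
\begin{equation}\label{Dk}
|D_k+L|\le K\tau L+(1+K\tau)\sqrt{\frac2{1-\gamma}}\ \E_\theta\int_\theta^TR(s)\,|\rho_k-\rho_{J(s)}|\,(T-s)\sqrt{\ell(s)}\,ds,
\end{equation}
and, for $s\ge\theta$,
\begin{equation}\label{weights}
\E_\theta R(s)\le(1+K\tau)(1+KL),\qquad \E_\theta\big[R(s)1_{\{J(s)\ne J(\theta)\}}\big]\le K\kappa\tau(1+L)+KL .
\end{equation}
The bounds \eqref{weights} hold for $\bar R$ with $L$ replaced by $0$.
\end{lemma}

\begin{proof}
Let $i=J(\theta)$, and let $\theta'$ be the end of the current spell. By \eqref{compare},
\begin{equation}\label{step}
Y(\theta)=\E_\theta\Big[-\int_\theta^{\theta'}R\ell\,ds+R(\theta')D_i(\theta')\Big].
\end{equation}
Since $(u,\theta')$ is a position, $|D_i(\theta')-Y(\theta')|\le\Gamma_{iJ(\theta')}(T-\theta')1_{\{\theta'<T\}}$. Iterate over the spells. The remainder tends to zero, because $Y$ is bounded, $Y(T)=0$, $\sup R$ is integrable, and there are finitely many spells. Hence
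\[
Y+L\le\E_\theta\sum R(s)\,\Gamma_{J(s-)J(s)}(T-s),
\]
where the sum is over the jump times $s\in(\theta,T)$. Passing to the compensator gives the first inequality in \eqref{two}.

Let $u'$ equal $u$ before $\theta$, equal $\bar u$ on $[\theta,\theta')$, and follow $F$ afterwards. We claim that $\Theta_i(\theta;u)\ge\Theta_i(\theta;u')$. If not, the claim fails on an event $B\in\cF_\theta$ of positive probability, contained in $\{\theta_m\le\theta<\theta_{m+1}\}$ for some $m$. On $B$ we have $u=F^mu$. Self $m$ then gains by playing $F^mu$, except that on $B$ she changes to $\bar u$ at time $\theta$. This contradicts Definition \ref{spe}. Now apply \eqref{step} to $u'$, for which $\ell=0$ on $[\theta,\theta')$:
\[
Y(\theta;u)\ge\E_\theta\Big[\bar R(\theta')\Big(Y(\theta';u')-\Gamma_{iJ(\theta')}(T-\theta')1_{\{\theta'<T\}}\Big)\Big].
\]
The pair $(u',\theta')$ is again a position. Iterating as before gives the second inequality in \eqref{two}.

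For \eqref{Dk}, note that $e^{-\rho_k(s-\theta)}(X(s)/X(\theta))^\gamma=R(s)(1+O(\tau))$. Insert \eqref{flow} in \eqref{compare}, and use \eqref{gap} and \eqref{loss}.

Finally, the drift of $R$ is $R(\gamma A_J(u)-\rho_J)$, which is at most $KR(1+\ell)$ in absolute value. Gronwall's lemma gives the first bound in \eqref{weights}. The process $R1_{\{J\ne i\}}$ starts at $0$ and has drift at most $KR(\kappa+\ell)$. This gives the second bound.
\end{proof}

\subsection{When the outcome is unique}

\begin{theorem}\label{unique}
Let $\Lambda$, $\kappa$, $T$ and $\gamma<1$ be arbitrary.
\begin{enumerate}
\item[(i)] If $\rho$ is constant on each communicating class of the chain, then every subgame perfect outcome equals $\bar u$ almost everywhere.
\item[(ii)] Suppose that $J(0)$ lies in a communicating class $\mathcal C$ on which $\rho$ is not constant. Then a continuum of plans $b$ are subgame perfect outcomes and satisfy
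\[
v_k^b(t,x,i)>v_k^{\bar a}(t,x,i)\qquad\text{for all }t<T,\ x>0,\ k,i\in\mathcal C .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We show that $L=0$ at all positions. By \eqref{loss}, $L=0$ means that $u=\bar u$ after $\theta$, and then every $D_k$ vanishes. Take a class $\mathcal C$, and assume by induction that the claim holds in all other classes accessible from it. Let $i$ be accessible from $\mathcal C$, and let $\lambda_{ij}>0$. If $j\in\mathcal C$, then $i\in\mathcal C$, so $\rho_i=\rho_j$ and $\Gamma_{ij}=0$. If $j\notin\mathcal C$, then $\Gamma_{ij}=0$ by the induction hypothesis. Thus $\Psi_i=0$. Adding the two inequalities in \eqref{two} gives $L=0$ on $\{J(\theta)\in\mathcal C\}$.

(ii) We use a trigger strategy in the manner of \cite{KK}. In this proof the constants may depend on $\kappa$. Let $i_+$ and $i_-$ have the largest and the smallest discount rate in $\mathcal C$. For small $\eta>0$, let $b$ equal $\bar a$, except that the consumption rate in regime $i_\pm$ is $\bar C_{i_\pm}\mp\eta\tau^N$. By \eqref{flow} and \eqref{gap}, for $k\in\mathcal C$,
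\[
f^{\bar a}_{ki_\pm}(b_{i_\pm})\ge K^{-1}|\rho_{i_\pm}-\rho_k|\,\eta\tau^{N+1}-K\eta^2\tau^{2N}.
\]
At least one of the two numbers $|\rho_{i_\pm}-\rho_k|$ is positive. Also $P_{ij}(\kappa s)\ge s^{N-1}/K$ for $i,j\in\mathcal C$ and $s\le T$. By \eqref{kernel},
\[
x^{-\gamma}\big(v_k^b-v_k^{\bar a}\big)(t,x,i)\ge(K^{-1}\eta-K\eta^2)\,\tau^{2N+1},\qquad k,i\in\mathcal C .
\]
This is positive for small $\eta$. Consider the rule that plays $b$ until a self disobeys or the chain leaves $\mathcal C$, and plays $\bar a$ in all later spells. Its outcome is $b$. Lemma \ref{verify} applies with $a=\bar a$ and $w=0$.
\end{proof}

\subsection{The folk theorem}

\begin{assumption}\label{A}
For all $i\ne j$ we have $\lambda_{ij}>0$ and $\rho_i\ne\rho_j$.
\end{assumption}

With two regimes, this is exactly the case in which Theorem \ref{unique}(i) does not apply. Under the assumption,
\begin{equation}\label{mix}
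P_{ij}(t)\ge(1\wedge t)/K\qquad\text{for all }i,j\text{ and }t\ge0 .
\end{equation}

\begin{theorem}\label{folk}
The constants below do not depend on $\kappa\ge1$ or on $T\le\bar T$.
\begin{enumerate}
\item[(i)] Let Assumption \ref{A} hold, and let $\cK$ be a compact set of actions. There is $c>0$ such that every $\cK$-valued control $u$ with
\[
|u(t)-\bar u(t)|\le c\,\kappa\,(T-t)^2,\qquad 0\le t\le T,
\]
is a subgame perfect outcome.
\item[(ii)] For any $\Lambda$ and $\rho$ there are $c_1,K>0$ such that every subgame perfect outcome $u$ satisfies
\[
\E_t\int_t^T\Big(\frac{X(s)}{X(t)}\Big)^\gamma\big(1\wedge|u(s)-\bar u(s)|^2\big)\,ds\le K\kappa^2(T-t)^5
\]
whenever $\kappa(T-t)^2\le c_1$.
\end{enumerate}
\end{theorem}

The two parts have the same order, since $\int_t^T[\kappa(T-s)^2]^2ds=\kappa^2(T-t)^5/5$.

\begin{proof}[Proof of (i)]
Enlarge $\cK$ to a rectangle that contains all values of $\bar a$. We choose three constants in turn: a small $\eta\in(0,1)$, a large $M$, and a small $\delta\le\eta^2$. The constants $K$ do not depend on them. Put $c=\eta^2\delta$ and
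\[
\eps(\tau)=1\wedge\delta\kappa\tau^2,\qquad\nu(\tau)=1\wedge\kappa\tau,\qquad
\cK_i(\tau)=\{b\in\cK:|b-\bar a_i(\tau)|\le c\kappa\tau^2\}.
\]
Call $\{\kappa\tau\le1\}$ the \emph{end phase}. There $\eps=\delta\nu\tau$ and $\tau\le\nu$. For all $\tau$ we have $\eps\le\nu$.

In Steps 1--4 we sustain a plan $a=(p,C)$ with $a_i(\tau)\in\cK_i(\tau)$. We take it as the reference plan and write $g=g^a$, $f=f^a$. We have $|a_i-\bar a_i|\le K\eps$, and $|a_i-\bar a_i|\le\eta^2\eps$ in the end phase. By \eqref{lip},
\begin{equation}\label{near}
|U'(C_i)-g_{ii}|\le K\eps,\qquad q_i(p_i)\le K\eps^2 .
\end{equation}

\emph{Step 1: plans tilted against each type.} Let $\chi_{mi}=\operatorname{sgn}(\rho_m-\rho_i)$. By \eqref{near} and Taylor's formula there is $K_0$ such that, for all small $\eta$,
\[
|U(C_i-\chi_{mi}\eta\eps)-U(C_i)+\chi_{mi}\eta\eps g_{ii}|\le K_0\eta\eps^2 .
\]
For $m\in\cS$ define $C_i^m$ by
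\[
U(C_i^m)=U(C_i)-\chi_{mi}\eta\eps g_{ii}-K_0\eta\eps^2 .
\]
This is possible for small $\eta$, and the number $C_i-\chi_{mi}\eta\eps-C_i^m$ lies in $[0,K\eta\eps^2]$. Choose $p_i^m\ge\bar p_i$ so that $q_i(p_i^m)-q_i(p_i)$ equals this number, and put $b_i^m=(p_i^m,C_i^m)$. Then $A_i(b_i^m)=A_i(a_i)+\chi_{mi}\eta\eps$. By \eqref{gap},
\begin{equation}\label{tilt}
f_{ki}(b_i^m)=-K_0\eta\eps^2-\chi_{ki}\chi_{mi}\,|g_{ki}-g_{ii}|\,\eta\eps,
\end{equation}
and $|g_{ki}-g_{ii}|\asymp\tau$ for $k\ne i$.

We make one exception: in the end phase we redefine $b_m^m=\bar a_m$. For this action, \eqref{near} and \eqref{gap} give
\begin{equation}\label{exception}
|f_{km}(b_m^m)|\le K\eps^2+K\eta^2\tau\eps\,1_{\{k\ne m\}} .
\end{equation}
In all cases,
\begin{equation}\label{sizes}
|b_i^m-\bar a_i|\le K\eps,\qquad|A_i(b_i^m)-A_i(a_i)|+|f_{ki}(b_i^m)|\le K\eta\eps .
\end{equation}
Put also $b^*=a$. For $m\in\cS\cup\{*\}$, write the value of the plan $b^m$ to type $k$ in regime $i$ as $v_k^a+x^\gamma d^m_{ki}$. Then $d^*=0$. By \eqref{d}, \eqref{kernel} and \eqref{g},
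\begin{equation}\label{dm}
|d^m_{ki}|\le K\eta\tau\eps,\qquad g_{ki}+\gamma d^m_{ki}=g^{b^m}_{ki}\asymp1 .
\end{equation}

\emph{Step 2: each type likes her own tilt least.} Fix $k\in\cS$ and $m\in\cS\cup\{*\}$ with $m\ne k$. The difference $e_i=d^m_{ki}-d^k_{ki}$ has the form \eqref{kernel}, with $\beta_i=\gamma A_i(b_i^m)-\rho_k$ and
\[
\phi_i=\big[f_{ki}(b_i^m)-f_{ki}(b_i^k)\big]+\gamma\big(A_i(b_i^m)-A_i(b_i^k)\big)d^k_{ki}.
\]
The last term is $O(\eta^2\nu\tau\eps)$, by \eqref{sizes}, \eqref{dm} and $\eps\le\nu$. Let $j=m$ if $m\in\cS$, and let $j$ be any regime other than $k$ if $m=*$. Where the exception is not involved, \eqref{tilt} shows that the bracket is nonnegative, and that it is at least $\eta\tau\eps/K$ for $i=j$.

The exception concerns only $i=k$ and $i=m$ in the end phase, where $\eps^2\le\eta^2\nu\tau\eps$. By \eqref{exception}, the bracket is at least $-K\eta^2\nu\tau\eps$ for $i=k$. For $i=m$ it is at least $(K^{-1}\eta-K\eta^2)\tau\eps$. So for small $\eta$ we have, in all cases,
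\[
\phi_i\ge K^{-1}\eta\tau\eps\,1_{\{i=j\}}-K\eta^2\nu\tau\eps .
\]
For $s\in[\tau/4,\tau/2]$ we have $\eps(s)\ge\eps(\tau)/16$, and $P_{ij}(\kappa(\tau-s))\ge\nu(\tau)/K$ by \eqref{mix}. Hence \eqref{kernel} gives $e_i\ge(K^{-1}\eta-K\eta^2)\nu\tau^2\eps$. We now fix $\eta$ so small that
\begin{equation}\label{margin}
d^m_{ki}-d^k_{ki}\ge c_0\,\nu\tau^2\eps\qquad\text{for all }m\ne k\text{ and all }i,
\end{equation}
with $c_0>0$ independent of $\delta$.

\emph{Step 3: the stick.} For distinct $m,i\in\cS$, let $\tilde b_i^m$ have the same consumption rate as $b_i^m$ and a larger stock position, chosen so that $q_i$ increases by $M\eps^2$. Our rule has two kinds of states with regime $i$:
\begin{itemize}
\item the states $(m,i)$, for $m\in\cS\cup\{*\}$, with action $b_i^m$;
\item the states $[m,i]$, for $m\in\cS\setminus\{i\}$, with action $\tilde b_i^m$.
\end{itemize}
From either kind, a jump to $j$ leads to $(m,j)$ after obedience and to $[i,j]$ after disobedience. So a deviation is followed by one spell of excessive risk, and then by the plan tilted against the deviator's type.

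The function \eqref{d} at the state $(m,i)$ is $d^m_{ki}$. Write it as $d^m_{ki}-h^m_{ki}$ at the state $[m,i]$. Subtracting the two equations and using \eqref{dm}, we get
\[
\dot h^m_{ki}=\big(\gamma A_i(b_i^m)-\rho_k-\gamma M\eps^2-\kappa\lambda_i\big)h^m_{ki}+M\eps^2g^{b^m}_{ki},\qquad h^m_{ki}(0)=0 .
\]
Since $\eps^2\le\delta\kappa\bar T^2$, we have $|\gamma|M\eps^2\le\kappa\lambda_i/2$ once $\delta$ is small in terms of $M$. The coefficient of $h^m_{ki}$ then lies between $-K\kappa$ and $K-\kappa\lambda_i/2$. Variation of constants gives
\begin{equation}\label{stick}
h^m_{ki}\asymp M\eps^2\,(\tau\wedge\kappa^{-1})=M\nu\eps^2/\kappa .
\end{equation}
For the lower bound, integrate over $\tau-\frac12(\tau\wedge\kappa^{-1})\le s\le\tau$, where $\eps(s)\ge\eps(\tau)/4$.

\emph{Step 4: incentives.} At every state with regime $i$ take $w=d^i_{ii}$. Put $G=g^{b^i}_{ii}$. By \eqref{d} and \eqref{dm}, condition \eqref{super} reads
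\[
\kappa\sum_{j\ne i}\lambda_{ij}h^i_{ij}\ \ge\ \sup_{b=(p',C')}\big[U(C')+GA_i(b)\big]-\big[U(C_i^i)+GA_i(b_i^i)\big].
\]
The supremum is attained at $(\bar p_i,G^{1/(\gamma-1)})$. By \eqref{lip} and \eqref{sizes}, this point is within $K\tau\eps$ of $\bar a_i$. So the right side is at most $K(|b_i^i-\bar a_i|+\tau\eps)^2$. This is $O(\eps^2)$ in general. In the end phase it is $O(\tau^2\eps^2)$, because of the exception. In both cases it is $O(\nu\eps^2)$. By \eqref{stick}, the left side is at least $M\nu\eps^2/K$. Fix $M$ so large that \eqref{super} holds.

It remains to check $w\le d_{iz}$. At the states $(m,i)$ this follows from \eqref{margin}. At the states $[m,i]$ we use \eqref{margin}, \eqref{stick} and $\eps/\kappa\le\delta\tau^2$:
\[
d^m_{ii}-h^m_{ii}-w\ge(c_0-KM\delta)\,\nu\tau^2\eps .
\]
Fix $\delta$ so small that this is nonnegative and the requirement of Step 3 holds. By Lemma \ref{verify} the rule is subgame perfect. From the state $(*,J(0))$ its outcome is $a$. Moreover $w\le d^*_{ii}=0$. The constants $\eta,M,\delta$ do not depend on $a$.

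\emph{Step 5: general controls.} Let $u$ be a control with $u(t)\in\cK_{J(t)}(T-t)$. For each $k$ solve
\[
\dot e_i=\min_{b\in\cK_i(\tau)}\big[(\gamma A_i(b)-\rho_k)e_i+f^{\bar a}_{ki}(b)\big]+\kappa\sum_j\lambda_{ij}e_j,\qquad e(0)=0 .
\]
The right side is globally Lipschitz in $e$. A Borel selection of minimizers is a plan $a^k$ of the kind treated above. By \eqref{compare} and It\^o's formula, at every stopping time,
\begin{equation}\label{worst}
\Theta_k(\theta;u)\ge v_k^{\bar a}+X(\theta)^\gamma e_{J(\theta)}=v_k^{a^k}(\theta,X(\theta),J(\theta)).
\end{equation}
Let the selves play $u$ until one of them disobeys. If her regime is $k$ and the next regime is $j$, continue with the rule built for $a^k$, from the state $[k,j]$. This continuation is subgame perfect. As in the proof of Lemma \ref{verify}, her payoff at the first time of disobedience is at most $v_k^{a^k}+X^\gamma w\le v_k^{a^k}$. By \eqref{worst} she does not gain.
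\end{proof}

\begin{proof}[Proof of (ii)]
Let $\Phi=\max_j\Phi_j$ and $\Gamma=\max_{k,j}\Gamma_{kj}$. By \eqref{Dk}, \eqref{weights} and the Cauchy--Schwarz inequality,
\[
\Gamma\le K\tau\Phi+K\tau^{3/2}\sqrt{\Phi(1+\Phi)} .
\]
Adding the two inequalities in \eqref{two} gives
\[
\Phi\le(1+\Phi)I,\qquad\text{where }I(\tau)=K\kappa\int_0^\tau\Gamma(s)\,ds .
\]
The function $I$ is continuous and $I(0)=0$. As long as $I\le1/2$ we have $\Phi\le2I\le1$. Since $\Gamma$ is nondecreasing, we then get
\[
I\le K\kappa\tau\Gamma\le K\kappa\tau^2I+K\kappa\tau^{5/2}\sqrt I .
\]
If $\kappa\tau^2\le c_1$ and $c_1$ is small, this yields $I\le K\kappa^2\tau^5\le Kc_1^2\bar T<1/2$. By continuity, $I$ does not reach $1/2$ in this range. Therefore
\begin{equation}\label{Phi}
\Phi(\tau)\le K\kappa^2\tau^5\qquad\text{whenever }\kappa\tau^2\le c_1 .
\end{equation}
If $u$ is the outcome of $F$, then $(u,t)$ is a position. The claim follows from \eqref{Phi} and \eqref{loss}.
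\end{proof}

\begin{remark}
Let Assumption \ref{A} hold, fix $T$ and $\cK$, and let $\kappa$ be large. Take any $\cK$-valued control until time $T-h$, and $\bar u$ afterwards. By (i), this is a subgame perfect outcome for $h=K\kappa^{-1/2}$. The order of $h$ cannot be improved. Indeed, suppose that an outcome stays in $\cK$, at a fixed positive distance from $\bar u$, until time $T-h$, where $0<h\le T/2$. Apply (ii) at $t=T-2h$. Either $4\kappa h^2>c_1$ or $h\le K\kappa^2h^5$, and in both cases $h\ge\kappa^{-1/2}/K$.
\end{remark}

\begin{remark}
It is observed in \cite{PZ} that switching discount rates leave the Merton proportion unchanged. By (i), this is a property of the Markov strategy and does not follow from subgame perfection in the sense of Definition \ref{spe}.
\end{remark}

\section{Pre-commitment and Naive Strategies}

Let $\hat a^k=(\bar p,\hat C^k)$ be the plan of Lemma \ref{markov} when all discount rates are replaced by $\rho_k$. Let $\hat\ell_i=-f^{\hat a^k}_{ki}$ be its loss function. It satisfies the bounds of that lemma, with $\hat a^k$ in place of $\bar a$. In particular $\hat\ell_i\ge0$, so by \eqref{compare} the plan $\hat a^k$ maximizes $\Theta_k$ over all controls. It is the \emph{pre-commitment} plan of type $k$. The \emph{naive} plan uses $\hat a_i^i$ in regime $i$.

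Let $J(0)=k$ and $X(0)=1$. The loss of the initial self under a control $u$, relative to pre-commitment, is
\[
\Delta(u)=v_k^{\hat a^k}(0,1,k)-\Theta_k(0;u)=\E\int_0^Te^{-\rho_ks}X(s)^\gamma\,\hat\ell_{J(s)}(u(s))\,ds .
\]

\begin{theorem}\label{three}
Let Assumption \ref{A} hold.
\begin{enumerate}
\item[(i)] There is $c_2>0$ such that the naive plan is a subgame perfect outcome whenever $T\le\bar T\wedge c_2\kappa$.
\item[(ii)] Fix $T$. For $\kappa\ge1$, with constants that may depend on $T$,
\[
\inf\{\Delta(u):u\text{ is a subgame perfect outcome}\}\asymp\kappa^{-3},\qquad\text{while}\qquad\Delta(\bar u)\asymp1 .
\]
The order $\kappa^{-3}$ is attained by an outcome that follows the pre-commitment plan until time $T-O(1/\kappa)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{lip}, both $\hat C_i^k$ and $\bar C_i$ equal $1+O(\tau)$. Hence $\hat\ell_i(\bar a_i)=O(\tau^2)$, and \eqref{compare} gives $g^{\hat a^k}_{ki}=\bar g_{ki}+O(\tau^3)$. (For $\gamma=0$ these two functions are equal.) Together with \eqref{gap}, this yields
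\begin{equation}\label{expand}
\hat C_i^k-\bar C_i=\frac{\rho_k-\rho_i}{1-\gamma}\,\tau+O(\tau^2),\qquad \hat C_i^i-\bar C_i=O(\tau^3).
\end{equation}

Part (i) follows from Theorem \ref{folk}(i), because $K\tau^3\le c\kappa\tau^2$ when $T\le c\kappa/K$.

For the upper bounds in (ii), note first that $\Delta(\bar u)\le K$. By \eqref{expand}, there is $K_1$ such that $|\hat a_i^k-\bar a_i|\le c\kappa\tau^2$ for $\tau\ge K_1/\kappa$. Play $\hat a^k$ on this range and $\bar a$ on the rest. By Theorem \ref{folk}(i) this is a subgame perfect outcome. Its loss is at most $K\int_0^{K_1/\kappa}\tau^2d\tau=O(\kappa^{-3})$.

For the lower bounds, let $u$ be a subgame perfect outcome and put $m_j(s)=\E[X(s)^\gamma1_{\{J(s)=j\}}]$. It\^o's formula and the bound $|A_j|\le K(1+\hat\ell_j)$ give
\[
\Big|\frac{dm_j}{ds}-\kappa\sum_im_i\lambda_{ij}\Big|\le Km_j+K\,\E\big[X^\gamma\hat\ell_J(u)\big].
\]
It follows that
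\[
K^{-1}P_{kj}(\kappa s)-K\Delta(u)\le m_j(s)\le K(1+\Delta(u)).
\]
If $\Delta(u)$ exceeds a small fixed constant, there is nothing to prove. Otherwise, \eqref{mix} shows that $m_j\asymp1$ on $[T/2,T]$ for every $j$. Let $\hat u$ be the control defined by $\hat a^k$. Apply \eqref{expand} in a regime $j\ne k$, and then the triangle inequality and \eqref{loss} for $\hat\ell$. For all $h$ up to a small constant $h_0\le T/2$, we obtain
\[
\frac{h^3}K\le\E\int_{T-h}^TX^\gamma\big(1\wedge|\hat u-\bar u|^2\big)\,ds\le K\Delta(u)+2\,\E\int_{T-h}^TX^\gamma\big(1\wedge|u-\bar u|^2\big)\,ds .
\]
For $u=\bar u$ take $h=h_0$. This gives $\Delta(\bar u)\ge1/K$. In general take $h=h_1/\kappa$, with $h_1$ a small constant. By Theorem \ref{folk}(ii), the last term is at most $K\kappa^2h^5=Kh_1^2h^3$. It can be absorbed in the left side, so $\Delta(u)\ge\kappa^{-3}/K$.
\end{proof}

\begin{remark}
A period of length $O(1/\kappa)$ contains a bounded expected number of spells. So the initial self can have her own plan carried out by all of her successors except, on average, a bounded number at the end.
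\end{remark}

\section{Short Horizons}

In this section $\kappa=1$ and Assumption \ref{A} holds. The system
\begin{equation}\label{xi}
(1-\gamma)\,\xi_i^2=\sum_{j\ne i}\lambda_{ij}|\rho_i-\rho_j|\,\xi_j,\qquad i\in\cS,
\end{equation}
has a unique positive solution. Indeed, after taking square roots it is a fixed point equation for a map with Lipschitz constant $1/2$ in the metric $\max_i|\log\xi_i-\log\xi_i'|$. Put $B_i=(1-\gamma)\xi_i^2/20$. For $J(0)=i$, define
\[
\mathcal E_i(T)=\big\{x^{-\gamma}\big[\Theta_i(0;u)-\Theta_i(0;\bar u)\big]:u\text{ is a subgame perfect outcome}\big\}.
\]

\begin{theorem}\label{short}
Let $\kappa=1$ and let Assumption \ref{A} hold. As $T\to0$, the set $T^{-5}\mathcal E_i(T)$ converges to $[-B_i,B_i]$ in the Hausdorff distance. With two regimes $i\ne j$,
\[
B_i=\frac{(\rho_i-\rho_j)^2\,\lambda_{ij}^{4/3}\lambda_{ji}^{2/3}}{20\,(1-\gamma)} .
\]
\end{theorem}

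\begin{proof}
The formula for two regimes follows by solving \eqref{xi}.

\emph{Outer bound.} Let $T^2\le c_1$ and let $F$ be subgame perfect. Let $\zeta_j\ge0$ be the smallest number such that $\Phi_j(\tau)\le\frac{1-\gamma}{10}\zeta_j^2\tau^5$ on $[0,T]$. By \eqref{Phi}, $\zeta_j\le K$. At a position, on the event $\{J(\theta)=j\}$, the bounds \eqref{weights} become
\begin{equation}\label{w2}
\E_\theta R(s)\le1+K\tau,\qquad\E_\theta\big[R(s)1_{\{J(s)\ne j\}}\big]\le K\tau,
\end{equation}
and likewise for $\bar R$. So for $t\ge\theta$,
\[
\E_\theta\int_t^TR\ell\,ds=\E_\theta[R(t)L(t)]\le\Big(\frac{1-\gamma}{10}\zeta_j^2+KT\Big)(T-t)^5 .
\]
Since $(T-s)^{-1}=\tau^{-1}+\int_\theta^s(T-t)^{-2}dt$, it follows that
\[
\E_\theta\int_\theta^T\frac{R\ell}{T-s}\,ds\le\Big(\frac{1-\gamma}8\zeta_j^2+KT\Big)\tau^4 .
\]
Also $\E_\theta\int_\theta^TR\,(T-s)^3ds\le(1+KT)\tau^4/4$. The Cauchy--Schwarz inequality gives
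\[
\sqrt{\frac2{1-\gamma}}\ \E_\theta\int_\theta^TR\,(T-s)\sqrt\ell\,ds\le\Big(\frac{\zeta_j}4+K\sqrt T\Big)\tau^4 .
\]
By the same inequality and \eqref{w2}, the part of this integral on $\{J(s)\ne j\}$ is at most $K\tau\cdot\tau\cdot\sqrt L\le K\tau^{9/2}$. Now \eqref{Dk} yields
\[
\Gamma_{kj}(\tau)\le\Big(\tfrac14|\rho_k-\rho_j|\zeta_j+K\sqrt T\Big)\tau^4 .
\]
Using \eqref{w2} again, we see that on $\{J(\theta)=i\}$ both integrals in \eqref{two} are at most $B_i'\tau^5$, where
\[
B_i'=\frac1{20}\sum_{j\ne i}\lambda_{ij}|\rho_i-\rho_j|\zeta_j+K\sqrt T .
\]
Hence $|Y|\le B_i'\tau^5$ and $L\le2B_i'\tau^5$. By the minimality of $\zeta_i$, we get $(1-\gamma)\zeta_i^2\le20B_i'$. Let $z=\max_i\zeta_i/\xi_i$. Comparison with \eqref{xi} gives $z^2\le z+K\sqrt T$, so $z\le1+K\sqrt T$. Therefore $|Y(0)|\le(B_i+K\sqrt T)T^5$, with $K$ independent of $F$.

\emph{Inner bound.} Fix $|\beta|<\alpha<1$, and take $\bar a$ as the reference plan. Consider the rule with states $(j,e)$, for $e\in\{\pm\alpha,\pm\beta\}$, and actions $(\bar p_j,\bar C_j-e\xi_j\tau^2)$. These are well defined for small $T$. Recall that $\chi_{jk}=\operatorname{sgn}(\rho_j-\rho_k)$. From $(k,e)$, a jump to $j$ leads to $(j,\alpha\chi_{jk})$ after obedience and to $(j,-\alpha\chi_{jk})$ after disobedience. Add an initial state $z_0$ with regime $i$ and action $\bar a_i$. Its successors are $(j,\beta\chi_{ji})$ after obedience and $(j,-\alpha\chi_{ji})$ after disobedience.

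At the state $(j,e)$ we have $y_j=e\xi_j\tau^2$ and $\ell_j=10e^2B_j\tau^4+O(\tau^5)$. By \eqref{d}, \eqref{flow} and \eqref{gap},
\[
d_{k,(j,e)}=\tfrac14(\rho_j-\rho_k)\,e\,\xi_j\tau^4+O(\tau^5).
\]
Then \eqref{xi} gives $\sum_{j\ne k}\lambda_{kj}d_{k,(j,e\chi_{jk})}=5eB_k\tau^4+O(\tau^5)$. A second use of \eqref{d} shows that
\[
d_{k,(k,e)}=(\alpha-2e^2)B_k\tau^5+O(\tau^6),\qquad d_{iz_0}=\beta B_i\tau^5+O(\tau^6).
\]
Choose $\alpha'$ with $\max(2\alpha^2-\alpha,|\beta|)<\alpha'<\alpha$. At the states with regime $k$ take $w=-\alpha'B_k\tau^5$. For small $T$ we have $w\le d_{kz}$. For small $T$ we also have, for every action $b$,
\[
\gamma A_k(b)w-\ell_k(b)\le K|w|(1+\ell_k(b))-\ell_k(b)\le K\tau^5 .
\]
So the right side of \eqref{super} is at most $-5\alpha B_k\tau^4+K\tau^5$, which is at most $\dot w$ for small $T$. By Lemma \ref{verify} the rule is subgame perfect. Thus $\mathcal E_i(T)$ contains a point $\beta B_iT^5+O(T^6)$. Applying this to a finite grid of values $\beta\in(-1,1)$ completes the proof.
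\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{markov}}

With $p_i=\bar p_i$ and $C_i=g_{ii}^{1/(\gamma-1)}$, the system \eqref{g} becomes
\[
\dot g_{ki}=(\gamma\bar r_i-\rho_k)g_{ki}+g_{ii}^{1/(\gamma-1)}(g_{ii}-\gamma g_{ki})+\kappa\sum_j\lambda_{ij}g_{kj},\qquad g_{ki}(0)=1 .
\]
It has a unique maximal positive solution. Let $g_-$ and $g_+$ be the minimum and the maximum of $g_{ki}$ over all pairs $(k,i)$. At a minimizing pair, $g_{ii}-\gamma g_{ki}\ge(1-\gamma)g_{ki}>0$ and $\sum_j\lambda_{ij}g_{kj}\ge0$. Hence $\dot g_-\ge-Kg_-$ almost everywhere. It follows that $g_-\ge1/K$ and $C_i\le K$. At a maximizing pair, $\sum_j\lambda_{ij}g_{kj}\le0$, so $\dot g_+\le Kg_+$ and $g_+\le K$. The solution is therefore global, and its bounds do not depend on $\kappa$ or $T$.

Identity \eqref{flow} follows from the definitions. For $b=(p,\bar C_i+z)$ we have $y_i(b)=-q_i(p)-z$ and
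\[
\ell_i(b)=\bar g_{ii}\,q_i(p)+V(z),\qquad V(z)=U(\bar C_i)+U'(\bar C_i)z-U(\bar C_i+z).
\]
For $|z|\le\bar C_i/2$, Taylor's formula gives $V\asymp z^2$ and $V=\frac{1-\gamma}2\bar C_i^{\gamma-2}z^2(1+O(|z|))$. For $|z|\ge\bar C_i/2$, convexity gives $V\ge|z|/K$. Since $\bar C_i=1+O(\tau)$ by \eqref{lip}, in both ranges
\[
1\wedge z^2\le KV,\qquad|z|\le(1+K\tau)\sqrt{\frac{2V}{1-\gamma}}+KV .
\]
Together with $q_i(p)\asymp(p-\bar p_i)^2$, this proves \eqref{loss}. The upper bound for $\ell_i$ on compact sets follows from Taylor's formula. \qed

\begin{thebibliography}{99}

\bibitem{Ab} D. Abreu, Extremal equilibria of oligopolistic supergames, \emph{Journal of Economic Theory} 39 (1986).

\bibitem{BD} B. D. Bernheim and A. Dasgupta, Repeated games with asymptotically finite horizons, \emph{Journal of Economic Theory} 67 (1995).

\bibitem{BRY} B. D. Bernheim, D. Ray and \c{S}. Yeltekin, Poverty and self-control, \emph{Econometrica} 83 (2015).

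\bibitem{CKLS} R. Calcagno, Y. Kamada, S. Lovo and T. Sugaya, Asynchronicity and coordination in common and opposing interest games, \emph{Theoretical Economics} 9 (2014).

\bibitem{CW} D. Cao and I. Werning, Dynamic savings choices with disagreements, NBER Working Paper 22007 (2016).

\bibitem{EP} I. Ekeland and T. A. Pirvu, Investment and consumption without commitment, \emph{Mathematics and Financial Economics} 2 (2008).

\bibitem{FM} D. Fudenberg and E. Maskin, The folk theorem in repeated games with discounting or with incomplete information, \emph{Econometrica} 54 (1986).

\bibitem{HL} C. Harris and D. Laibson, Instantaneous gratification, \emph{Quarterly Journal of Economics} 128 (2013).

\bibitem{HP} C. Hern\'andez and D. Possama\"i, Me, myself and I: a general theory of non-Markovian time-inconsistent stochastic control for sophisticated agents, \emph{Annals of Applied Probability} 33 (2023); arXiv:2002.12572.

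\bibitem{KK} Y. Kamada and M. Kandori, Revision games, \emph{Econometrica} 88 (2020).

\bibitem{KS} P. Krusell and A. A. Smith, Consumption-savings decisions with quasi-geometric discounting, \emph{Econometrica} 71 (2003).

\bibitem{Lai} D. Laibson, Hyperbolic discount functions, undersaving, and savings policy, NBER Working Paper 5635 (1996).

\bibitem{MY} H. Mei and J. Yong, Equilibrium strategies for time-inconsistent stochastic switching systems, arXiv:1712.09505 (2017).

\bibitem{Mer} R. C. Merton, Optimum consumption and portfolio rules in a continuous-time model, \emph{Journal of Economic Theory} 3 (1971).

\bibitem{PZ} T. A. Pirvu and H. Zhang, Investment and consumption with regime-switching discount rates, arXiv:1303.1248 (2013); journal version in \emph{Mathematical Social Sciences} 71 (2014). Numbering refers to the arXiv version.

\bibitem{Cad} L. R. Sotomayor and A. Cadenillas, Explicit solutions of consumption-investment problems in financial markets with regime switching, \emph{Mathematical Finance} 19 (2009).

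\bibitem{Str} R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, \emph{Review of Economic Studies} 23 (1955).

\bibitem{Zh} J. Zhang, Is a sophisticated agent always a wise one?, arXiv:2304.12273 (2023).

\end{thebibliography}

\end{document}
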